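# Sharp Error Propagation for Fictitious Play in First Order Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn a Mean Field Game (MFG) by Fictitious Play (FP) can only compute approximate best responses. We determine how their errors propagate in first order monotone games, without assuming a potential, a regularization or strong monotonicity. The answer depends on how concentrated the initial population is. If its density is in $L^p$ with $1<p<\infty$, $p\neq3/2$, and the responses are $\delta$-optimal on average, the exploitability after $n$ rounds is at most of order

$$n^{-\min\{1,\,2p-2\}}+\delta^{\min\left\{\frac{2p-1}{2p+1},\,\frac{2p-2}{2p-1}\right\}}.$$

Both exponents are optimal for every $p$. Unlike the estimates of Elie et al. (2020), the bound involves only errors in value. Bounded densities and a class of singular initial distributions are covered as well.

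## 1 Introduction

Mean Field Games (Lasry and Lions 2007; Huang, Malhamé and Caines 2006) describe large populations of identical agents who interact through their distribution. Fictitious Play is the simplest model of learning in such a population: at each round, everybody responds to the average of the past rounds. When the model is unknown, the response comes from a Reinforcement Learning (RL) algorithm and falls short of the optimal reward by some amount $\ell_n$. We want to know how these errors affect the exploitability $e_n$ of the averaged play.

Elie, Pérolat, Laurière, Geist and Pietquin (2020) raised this question for first order monotone games. Their main theorem states two estimates:

$$e_n\le \frac Cn+\frac Cn\sum_{i=1}^n\|\nu_i^*-\nu_i\|+\frac1n\sum_{i=1}^n\ell_i,\tag{E1}$$

$$e_n\le \ell_n+\frac Cn+\frac Cn\sum_{i=1}^n\|\nu_{i+1}-\nu_i\|+\sum_{i=1}^n\frac{i+1}n\ell_i .\tag{E2}$$

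Here $\nu_i$ and $\nu_i^*$ are the approximate and exact responses at round $i$, and $\|\cdot\|$ is a Wasserstein distance. As they point out, RL guarantees do not control the Wasserstein terms. Moreover, (E2) grows linearly in $n$ when the errors stay at a fixed level.

We prove a bound that depends on the errors $\ell_i$ alone and has optimal exponents. When $\ell_i\le\delta$, it is the sum of the following two terms.

| Initial density | Iteration term | Error term |
|---|---|---|
| bounded | $1/n$ | $\delta$ |
| $L^p$, $3/2<p<\infty$ | $1/n$ | $\delta^{(2p-1)/(2p+1)}$ |
| $L^p$, $1<p<3/2$ | $n^{-(2p-2)}$ | $\delta^{(2p-2)/(2p-1)}$ |

We use somewhat more regular rewards than Elie et al., and a quantitative form of their assumption that the initial distribution has no atom. Some quantitative condition is unavoidable. With exact responses, (E1) would give the rate $1/n$ for every atomless distribution, and our examples show that this is false.

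The main new tool compares the regret of a response at different delays after it was played. It gives the rate $1/n$ even when the best response is only known to be Hölder continuous, with any exponent above $1/3$.

## 2 Background

**Notations.** The action set $\mathcal A\subset\mathbb R^d$ is compact and convex, $T$ is the horizon, and $\gamma\in(0,1]$ is the discount factor. The initial distribution $\mu_0$ has compact support. We write $d_1$ for the 1-Wasserstein distance.

**State dynamics and population flow.** States evolve in $\mathbb R^d$ by $x_{t+1}=x_t+a_t$, and $\mathcal X$ is a compact set containing all accessible states. A *plan* is a probability distribution of $(x_0,a_0,\dots,a_{T-1})$ with first marginal $\mu_0$. Every policy induces a plan, and plans form a convex, weakly compact set $\Gamma$. The law of $x_t$ under a plan $\nu$ is denoted $\mu^\nu_t$. For a linear combination $W$ of plans with total mass zero, let

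$$\|W\|=\sum_{t<T}\sup\Big\{\int f(x_t)\,dW:\ f\text{ is 1-Lipschitz}\Big\}.$$

Thus $\|\nu-\nu'\|=\sum_{t<T} d_1(\mu_t^\nu,\mu_t^{\nu'})$.

**Rewards.** When the population follows $\nu$, an agent receives

$$J_\nu(x_0,a)=\sum_{t=0}^{T-1}\gamma^t\big[\tilde r(x_t,a_t)+\bar r(x_t,\mu^\nu_t)\big].$$

With brackets denoting integration, the regret of a plan $\nu'$ against $\nu$ is

$$G_\nu(\nu')=\max_{\nu''\in\Gamma}\langle J_\nu,\nu''-\nu'\rangle\ge0 .$$

It is affine in $\nu'$.

**Nash equilibrium.** A plan $\nu'$ is a best response to $\nu$ if $G_\nu(\nu')=0$. A plan $\nu$ is a mean field Nash equilibrium if $G_\nu(\nu)=0$.

## 3 Fictitious Play with Approximate Responses

> **Algorithm 1.** Start from any policy, with plan $\nu_0$. At each round $n\ge1$:
> 1. Form the belief $\bar\nu_n=\frac1n\sum_{j=0}^{n-1}\nu_j$.
> 2. Learn a policy against the flow of $\bar\nu_n$, and let $\nu_n$ be its plan.

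We call any sequence of plans $(\nu_n)$ a *run*, so nothing is assumed about the learner. Write $J_n=J_{\bar\nu_n}$ and $G_n=G_{\bar\nu_n}$. The learning error, its average and the exploitability are

$$\ell_n=G_n(\nu_n),\qquad \bar\ell_n=\frac1n\sum_{i=1}^{n-1}\ell_i,\qquad e_n=G_n(\bar\nu_n).$$

The quantities $\ell_n$ and $e_n$ are those of Elie et al., whose flows $\hat\mu^{(n+1)}$ and $\bar\mu^{(n)}$ are induced by $\nu_n$ and $\bar\nu_n$.

## 4 Error propagation and rates for first order MFG

### 4.1 The class of games

**Assumption 1.** For some constant $L$ and all $m,m'\in\mathcal P(\mathcal X)$:

1. The functions $\tilde r$ on $\mathbb R^d\times\mathcal A$ and $\bar r(\cdot,m)$ on $\mathbb R^d$ are $C^1$. They and their gradients are bounded by $L$, and the gradients are $L$-Lipschitz.
2. The map $\Phi=\nabla_a\tilde r-\nabla_x\tilde r$ satisfies $(\Phi(x,a)-\Phi(x,a'))\cdot(a-a')\le-|a-a'|^2/L$.
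3. $\|\nabla\bar r(\cdot,m)-\nabla\bar r(\cdot,m')\|_\infty\le L\,d_1(m,m')$.
4. $\int[\bar r(\cdot,m)-\bar r(\cdot,m')]\,d(m-m')\le0$.

Item 2 is the twist condition of discrete Lagrangian mechanics. When $\tilde r$ is a function of $x$ plus a function of $a$, it is strong concavity in the action. Item 3 is the Lipschitz property used in the proof of Elie et al., and item 4 is Lasry–Lions monotonicity. No concavity in the state is required. Items 3 and 4 give, for $W$ of mass zero,

$$|\langle J_\nu-J_{\nu'},W\rangle|\le L\|\nu-\nu'\|\,\|W\|,\qquad \langle J_\nu-J_{\nu'},\nu-\nu'\rangle\le0.\tag{1}$$

**Assumption 2.** For some $\beta\in(0,1]$ and every integer $k\ge1$, any union of at most $k^{d-1}$ cubes of the grid of mesh $1/k$ has $\mu_0$-mass at most $Lk^{-\beta}$.

By Hölder's inequality, this holds with $\beta=1-1/p$ if $\mu_0$ has a density in $L^p$. It also holds for singular distributions satisfying $\mu_0(B(x,h))\le Ch^{d-1+\beta}$.

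In the upper bounds, $C$ denotes constants depending only on $d,T,\gamma,\mathcal A,\mathcal X,L$ and $\beta$. We set

$$q=1+\frac1\beta,\qquad \alpha=\min\Big\{1,\frac{2\beta}{1-\beta}\Big\},\qquad \theta=\min\Big\{\frac{1+\beta}{3-\beta},\frac{2\beta}{1+\beta}\Big\}.$$

Each minimum equals its first entry when $\beta\ge1/3$ and its second when $\beta\le1/3$.

### 4.2 Propagation of the learning errors

The first ingredient is that nearly optimal plans are close to each other.

**Lemma 1.** *Under Assumptions 1 and 2, all plans $\bar\nu,\nu,\nu'$ satisfy*

$$\|\nu-\nu'\|^q\le C\big(G_{\bar\nu}(\nu)+G_{\bar\nu}(\nu')\big).$$

The proof is in Appendix A. To state the main result, fix $n$ and group the errors into dyadic blocks:

$$\tilde\ell_j=2^{-j}\sum_{2^j\le i<\min\{2^{j+1},n\}}\ell_i,\qquad R_n=\Big(\sum_{j\ge0:\ 2^j<n}\big(2^j\tilde\ell_j^{\,\theta}\big)^{1/2}\Big)^2 .$$

**Theorem 2.** *Under Assumptions 1 and 2 with $\beta\ne1/3$, every run satisfies, for all $n\ge1$,*

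$$e_n\le C\Big(n^{-\alpha}+\frac{R_n}n\Big).$$

Assumption 2 persists when $\beta$ is decreased. The case $\beta=1/3$ is therefore covered with an arbitrarily small loss in the exponents.

*Sketch of proof.* We bound the increase of $ne_n$ between rounds $n/2$ and $n$. Let $b(i)$ be the average regret, over this window, of a response evaluated $i$ rounds after it was played. For each block length $\lambda$, an exact identity bounds the increase in terms of $b(1),\dots,b(\lambda)$.

To estimate $b$, we apply monotonicity to a counterfactual belief, in which part of the recent history is replaced by copies of one response. This bounds the second differences of $b$ at scale $\lambda$ by those at a larger scale $K\lambda$. The main remainder is quadratic in the distance between responses, so Lemma 1 bounds it by $b^{2/q}$. After normalization, a scale $\tau\approx\lambda/n$ contributes $\tau^{4/q-1}$, which is summable over dyadic scales exactly when $\beta>1/3$. We then choose $\lambda$ according to the error level. Appendix B gives the complete proof.

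**Corollary 3.** *Under the hypotheses of Theorem 2:*

1. *If $\ell_i\le\delta$ for all $i$, then $e_n\le C(n^{-\alpha}+\delta^\theta)$.*
2. *If $\beta<1$, then $e_n\le C(n^{-\alpha}+\bar\ell_n^{\,\theta})$.*
3. *If $\ell_i=O(i^{-\kappa})$ with $\kappa>\alpha/\theta$, then $e_n=O(n^{-\alpha})$.*

*For every $\beta\in(0,1]$, if $\bar\ell_n\to0$, then $e_n\to0$ and every limit point of $(\bar\nu_n)$ is a Nash equilibrium.*

*Proof.* For the three bounds, insert respectively $\tilde\ell_j\le\delta$, $\tilde\ell_j\le2^{-j}n\bar\ell_n$ and $\tilde\ell_j=O(2^{-\kappa j})$, and sum a geometric series. The last claim follows from the second bound with a smaller $\beta$, because $\nu\mapsto G_\nu(\nu)$ is weakly continuous by (1). ∎

### 4.3 Discussion of responses computed by RL

Elie et al. ask for a Wasserstein estimate on responses computed by RL. Under our assumptions, Lemma 1 provides one for every learner:

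$$\|\nu_n-\nu_n^*\|\le C\ell_n^{\beta/(1+\beta)}.$$

The game does not have to be regularized, so its equilibria are unchanged.

By Corollary 3, exploitability $\varepsilon$ is reached in $O(\varepsilon^{-1/\alpha})$ rounds, all solved to the same accuracy of order $\varepsilon^{1/\theta}$. The bounds hold along every run. For a randomized learner and $\beta\notin\{1/3,1\}$, Jensen's inequality therefore gives

$$\mathbb E e_n\le C\big(n^{-\alpha}+(\mathbb E\bar\ell_n)^\theta\big).$$

## 5 Illustration: games that attain the exponents

Neither exponent can be improved, even with constants that depend on the game.

**Theorem 4.** *Let $1<p<\infty$, $\beta=1-1/p$ and $\eta>0$. There is a game satisfying Assumption 1, with $d=1$, $T=2$ and an initial density in $L^p$, such that:*

*(a) Some run with $\ell_n=0$ for all $n\ge1$ has $e_n\ge n^{-\alpha-\eta}$ for infinitely many $n$.*

*(b) There are arbitrarily small $\delta>0$ such that, for infinitely many $n$, some run has $\bar\ell_n\le\delta$ and $e_n\ge\delta^{\theta+\eta}$.*

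The proof is in Appendix C, and all its runs use deterministic feedback policies. Small concentrated groups of agents play matrix games through their choice of destination. For $p\ge3/2$ the matrix game is matching pennies, and small errors sustain a fast rotation around the equilibrium. For $p<3/2$ we embed the slow games of Abernethy, Lazarsfeld and Wibisono (2026).

For bounded densities, a game with $\bar r=0$ has $e_n=G_1(\nu_0)/n+\bar\ell_n$. Hence $\alpha=\theta=1$ is optimal there too.

When $p<3/2$, the game in (a) can be made strictly monotone. It then satisfies the hypotheses of Elie et al., with their Hessian condition read as concavity of the reward, and it contradicts (E1). Their derivation of (E1) argues that the distance between consecutive exact responses tends to zero, and then uses it as if it were $O(1/n)$.

## 6 Related work

Convergence of exact FP, without a rate, was proved by Cardaliaguet and Hadikhanloo (2017) for potential MFG, and by Hadikhanloo (2018) and Hadikhanloo and Silva (2019) for monotone ones. Leslie and Collins (2006) treat vanishing errors in finite games.

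Perrin et al. (2020) obtain the rate $1/t$ for continuous-time FP and conjecture $n^{-1/2}$ in discrete time. In the present class, that rate holds for $p\ge5/4$ and fails for $p<5/4$.

Rates for potential games follow from the Frank–Wolfe interpretation of FP (Geist et al. 2022; Lavigne and Pfeiffer 2023). Yu et al. (2024) extend them to non-potential games through an analysis of the best response. For monotone variational inequalities, Hough (2026) proves convergence in general and rates on strongly convex sets. Harks (2026) obtains $1/n$ on polytopes when the Jacobian is coercive on the solution face. For general convex sets, a bound $O((\log\log n/\log n)^{1/3})$ due to Harks is reported in arXiv:2612.49211.

Once Lemma 1 is available, our short argument for $\beta=1$ is a one-step estimate of the kind used under strong convexity. The multiscale argument for $\beta<1$, the threshold $1/3$ and the resulting exponents are new to our knowledge.

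Three further ideas are borrowed. The oscillation bound in Appendix A is a variant of an estimate of Carlier, Delalande and Mérigot (2024). Testing monotonicity at an auxiliary point goes back to Minty (1962). Writing an energy balance at every scale is inspired by Constantin, E and Titi (1994).

## 7 Conclusion and future research

In first order monotone MFG, errors in value suffice to control Fictitious Play, and the concentration of the initial population determines the optimal exponents. We have not determined the logarithmic corrections at $\beta=1/3$, and our constants may grow exponentially with $T$. State constraints are also left open, since they can concentrate mass after time $0$.

## Appendix

### A. Stability of nearly optimal plans

We prove Lemma 1. Write $J=J_{\bar\nu}$, $V(x)=\max_aJ(x,a)$ and $g(x,a)=V(x)-J(x,a)$. By measurable selection, $G_{\bar\nu}(\nu)=\int g\,d\nu$. The gradient of $J$ is bounded and Lipschitz, uniformly in $\bar\nu$.

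**Step 1: the initial costate controls the trajectory.** Take two action sequences $a,a'$ from the same point $x$, with regrets $g,g'$. Let $\delta$ denote the difference between corresponding quantities. Define

$$y_t=\sum_{u=t}^{T-1}\gamma^u\big[\nabla_x\tilde r(x_u,a_u)+\nabla\bar r(x_u,\mu^{\bar\nu}_u)\big].$$

Then $\nabla_xJ=y_0$ and $\nabla_{a_t}J=\gamma^t[\Phi(x_t,a_t)-\nabla\bar r(x_t,\mu_t^{\bar\nu})]+y_t$.

For $s\in(0,1]$, replacing $a_t$ by $a_t+s(a'_t-a_t)$ gains at most $g$. The symmetric change in $a'$ gains at most $g'$. Expanding and adding,

$$\big(\nabla_{a_t}J(x,a)-\nabla_{a_t}J(x,a')\big)\cdot(a_t'-a_t)\le\frac{g+g'}s+Cs|\delta a_t|^2 .$$

The left side is at least $\gamma^t|\delta a_t|^2/L-C(|\delta x_t|+|\delta y_t|)|\delta a_t|$. Choosing a small constant $s$ gives

$$|\delta a_t|\le C\big(|\delta x_t|+|\delta y_t|+\sqrt{g+g'}\big).$$

Also $\delta x_0=0$, $\delta x_{t+1}=\delta x_t+\delta a_t$ and $|\delta y_{t+1}|\le|\delta y_t|+C(|\delta x_t|+|\delta a_t|)$. By induction on $t$,

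$$|a-a'|\le C\big(|\delta y_0|+\sqrt{g+g'}\big).\tag{2}$$

**Step 2: the costate is an approximate subgradient.** Choose $C_0$ so that every $J(\cdot,a)+C_0|\cdot|^2/2$ is convex. Then $U=V+C_0|\cdot|^2/2$ is convex, and

$$U(z)\ge U(x)-g+(y_0+C_0x)\cdot(z-x)\quad\text{for all }z.$$

Let $h=1/k$, with $k\ge1$ an integer. Apply this inequality to $a$ at $z=x+hu$ and to $a'$ at $z=x-hu$, and add. We obtain

$$|\delta y_0|\le\frac{g+g'}h+o(x),\qquad o(x):=\sup_{|u|\le1}\frac{U(x+hu)+U(x-hu)-2U(x)}h.\tag{3}$$

**Step 3: $\int o\,d\mu_0\le Ch^\beta$.** For a grid cube $Q$ of mesh $h$ meeting the support of $\mu_0$, put $o_Q=\sup_Qo\le C$. Let $R=(1+\sqrt d)h$, and let $\kappa$ be the uniform probability on $B(0,2R)$.

Fix $z\in Q$, and let $w\ge0$ be $U$ minus a supporting affine function at $z$. By convexity, the value of $w$ at any point of $B(z,R)$ is at most its mean over the ball of radius $R$ around that point. Hence

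$$o_Q\le\frac2h\sup_{B(z,R)}w\le\frac{2^{d+1}}h(w*\kappa)(z)=\frac{2^{d+1}}h(U*\kappa-U)(z).$$

Average over $z\in Q$ and sum over the cubes. Let $\chi\ge0$ be a fixed smooth compactly supported function equal to $1$ on all of them. Since $U*\kappa\ge U$ and $\kappa$ is symmetric,

$$\sum_Qo_Q\le\frac C{h^{d+1}}\int\chi\,(U*\kappa-U)=\frac C{h^{d+1}}\int U\,(\chi*\kappa-\chi)\le Ch^{1-d}.$$

By Assumption 2, the $k^{d-1}$ heaviest cubes contribute at most $Ch^\beta$ to $\sum_Qo_Q\mu_0(Q)$. Every other cube has mass at most $Lh^{\beta+d-1}$, so the other cubes contribute at most $Ch^\beta$ as well.

**Step 4: conclusion.** Couple $\nu$ and $\nu'$ with the same $x_0$. Put $G=G_{\bar\nu}(\nu)+G_{\bar\nu}(\nu')\le C$. By (2), (3) and Step 3,

$$\|\nu-\nu'\|\le C\,\mathbb E|a-a'|\le C\big(kG+k^{-\beta}+\sqrt G\big).$$

Take $k=\lceil G^{-1/(1+\beta)}\rceil$, or let $k\to\infty$ if $G=0$. Since $\beta/(1+\beta)=1/q\le1/2$, the right side is at most $CG^{1/q}$. ∎

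### B. Proof of the propagation estimate

We prove Theorem 2, using only (1), Lemma 1, and the boundedness of regrets and distances. Multiplying the rewards by a constant, we assume that all regrets are at most $1$. Put

$$E_k=ke_k,\qquad B(k,j)=kG_k(\nu_j),\qquad M(j,k)=-\frac{jk}{k-j}\langle J_k-J_j,\bar\nu_k-\bar\nu_j\rangle\quad(j<k).$$

All three are nonnegative.

#### B.1 Preliminary estimates

Lemma 1 gives

$$\|\bar\nu_{k+1}-\bar\nu_k\|=\frac{\|\nu_k-\bar\nu_k\|}{k+1}\le\frac{C(\ell_k+e_k)^{1/q}}{k+1}.\tag{4}$$

If $\nu^*$ is a best response to $\bar\nu_k$, then $G_k(\nu)=\langle J_j,\nu^*-\nu\rangle+\langle J_k-J_j,\nu^*-\nu\rangle$. By (1) and Lemma 1,

$$G_k(\nu)\le G_j(\nu)+C\|\bar\nu_k-\bar\nu_j\|\,G_k(\nu)^{1/q}.\tag{5}$$

Young's inequality turns this into

$$G_k(\nu)\le2G_j(\nu)+C\|\bar\nu_k-\bar\nu_j\|^{1+\beta}.\tag{6}$$

**Lemma 5 (block identity).** *For $1\le j<k$,*

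$$E_k-E_j+M(j,k)=\frac1{k-j}\sum_{i=j}^{k-1}\big[B(k,i)-B(j,i)\big].$$

*Proof.* Let $\sigma$ be the mean of $\nu_j,\dots,\nu_{k-1}$. Then

$$k(\sigma-\bar\nu_k)=j(\sigma-\bar\nu_j)=\frac{jk}{k-j}(\bar\nu_k-\bar\nu_j).$$

Now subtract the identities $E_u=uG_u(\sigma)+u\langle J_u,\sigma-\bar\nu_u\rangle$ for $u=k$ and $u=j$. ∎

**Lemma 6 (counterfactual belief).** *Let $1\le\lambda<k$. Let $W=\sum_jw_j\nu_j$ be a finite sum with $\sum_jw_j=0$ and $z:=\bar\nu_k+W/k\in\Gamma$. Put $D=\sum_{u=0}^{\lambda-1}(\nu_{k+u}-\nu_{k+u-\lambda})$. Then*

$$\sum_jw_j\big[B(k+\lambda,j)+B(k-\lambda,j)-2B(k,j)\big]\le\lambda\big[M(k-\lambda,k)+M(k,k+\lambda)\big]+L\|W\|\,\|2W-D\|.$$

*Proof.* For $u=k\pm\lambda$, monotonicity gives

$$0\ge uk\langle J_z-J_u,z-\bar\nu_u\rangle=uk\langle J_z-J_k,z-\bar\nu_u\rangle+uk\langle J_k-J_u,\bar\nu_k-\bar\nu_u\rangle+u\langle J_k-J_u,W\rangle .$$

Add the two inequalities.

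- The first terms sum to $k\langle J_z-J_k,2W-D\rangle\ge-L\|W\|\|2W-D\|$.
- The second terms sum to $-\lambda[M(k-\lambda,k)+M(k,k+\lambda)]$.
- The third terms sum to the left side of the claim, because $\sum_jw_jB(v,j)=-v\langle J_v,W\rangle$ for every $v$. ∎

#### B.2 The case $\beta=1$

Here $q=2$, so (4) and (5) give

$$\sqrt{G_{n+1}(\nu_n)}\le\sqrt{\ell_n}+\frac{C(\sqrt{\ell_n}+\sqrt{e_n})}{n+1}.$$

By Lemma 5, $E_{n+1}-E_n\le(n+1)G_{n+1}(\nu_n)-n\ell_n$. Therefore

$$E_{n+1}\le(1+Cn^{-2})E_n+C\ell_n+C\sqrt{E_n\ell_n/n}.$$

We have $\sum_{i<N}\ell_i\le R_N$. Cauchy–Schwarz on each dyadic block gives $\sum_{i<N}\sqrt{\ell_i/i}\le\sqrt{R_N}$. Since $\prod_n(1+Cn^{-2})<\infty$, the maximum $E^*$ of $E_1,\dots,E_N$ satisfies $E^*\le C(1+R_N+\sqrt{E^*R_N})$. Hence $E^*\le C(1+R_N)$, as required.

#### B.3 One window, for $\beta<1$

Let $n\ge20$, $m=\lceil n/2\rceil$ and $I=\{m,\dots,n-1\}$, so that $|I|\le m$. Put $\ell=\frac1m\sum_{i\in I}\ell_i$. Let $\varepsilon\in(0,1]$ be any upper bound for both $\ell$ and $\frac1m\sum_{i\in I}e_i$.

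**Proposition 7.** *If $\beta<1/3$, then*

$$E_n-E_m\le C\big(m^{1-\alpha}+m\ell^\theta\big).$$

*If $1/3<\beta<1$, then, with $s=2/q-1/2\in(0,1/2)$,*

$$E_n-E_m\le C\big(\varepsilon^{2s}+m\varepsilon^s\sqrt\ell\big).$$

*Proof.* We may assume $E_n\ge E_m$. For integers $i\in\mathbb Z$ and $\lambda\ge1$, define

$$b(i)=\frac1{m^2}\sum_{k:\ k,\,k-i\in I}B(k,k-i),\qquad\bar b(\lambda)=\max_{1\le i\le\lambda}b(i),$$

$$\Delta_\lambda b(i)=b(i+\lambda)+b(i-\lambda)-2b(i),\qquad c(\lambda)=\max_{0\le i\le2\lambda}\Delta_\lambda b(i).$$

Since $b\ge0$ and $b(0)\le2\ell$,

$$b(\lambda)\le c(\lambda)+4\ell.\tag{7}$$

We write $\tau=\lambda/m$ and $\psi(\tau)=\tau^2\min\{\tau,\varepsilon\}^\beta$. Note that $\psi(K\tau)\le K^3\psi(\tau)$ for $K\ge1$.

**Step 1: two rough bounds.** Let $j\in I$ and $k\in I\cup\{n\}$, with $|k-j|\le\lambda$. By (4) and Hölder's inequality,

$$\|\bar\nu_k-\bar\nu_j\|\le C\min\{\tau,\ \tau^{1-1/q}\varepsilon^{1/q}\}.$$

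Since $(1+\beta)/q=\beta$, inequality (6) gives

$$B(k,j)\le Cm\big(\ell_j+\psi(\tau)/\tau\big).\tag{8}$$

Next, for $i\ge1$, consider $\frac1m\sum\|\nu_k-\nu_{k-i}\|^q$, summed over $k$ with $k,k-i\in I$. Lemma 1 at the belief $\bar\nu_k$ bounds it by $C(\ell+b(i))$. The triangle inequality through $\bar\nu_k$ and $\bar\nu_{k-i}$ bounds it by $C\varepsilon$. By Jensen's inequality,

$$\frac1m\sum_{k:\ k,\,k-i\in I}\|\nu_k-\nu_{k-i}\|^2\le C\min\{\varepsilon,\ell+b(i)\}^{2/q}.\tag{9}$$

**Step 2: the balance at scale $\lambda$.** Let $\tau\le1/10$. Apply Lemma 5 to $(k,k+\lambda)$, drop the negative terms on its right side, and sum over $m+\lambda\le k\le n-2\lambda$. This gives

$$\sum_{k=n-2\lambda+1}^{n-\lambda}E_k-\sum_{k=m+\lambda}^{m+2\lambda-1}E_k+\sum_{k=m+\lambda}^{n-2\lambda}M(k,k+\lambda)\le m^2\bar b(\lambda).$$

For $k$ in the first sum, we have $\lambda\le n-k<2\lambda$. Lemma 5 and (8) then give $E_n-E_k\le Cm(\ell+\psi(\tau))/\tau$. The same bound holds for $E_k-E_m$ when $k$ is in the second sum. Consequently,

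$$\tau\,\frac{E_n-E_m}m+\frac1{m^2}\sum_{k=m+\lambda}^{n-2\lambda}M(k,k+\lambda)\le\bar b(\lambda)+C\big(\ell+\psi(\tau)\big).\tag{10}$$

Both terms on the left are nonnegative.

**Step 3: from scale $\lambda$ to scale $K\lambda$.** We claim that, for integers $K\ge2$ and $1\le\lambda\le m$,

$$c(\lambda)\le\mathbf 1_{K\tau\le1/10}\,\frac{c(K\lambda)}{K^2}+\frac2K\bar b(\lambda)+C\Big[\ell+K^3\psi(\tau)+K\tau\min\{\varepsilon,\ell+\bar b(2K\lambda)\}^{2/q}\Big],\tag{11}$$

with $C$ independent of $K$.

If $K\tau>1/10$, then (8) gives

$$c(\lambda)\le2\max_{|i|\le3\lambda}b(i)\le C\big(\ell+\psi(\tau)/\tau\big)\le C\big(\ell+K\psi(\tau)\big),$$

and (11) follows.

Otherwise, put $\Lambda=K\lambda$. Define weights $t_i=1-|h|/K$ for $i=\Lambda+h\lambda+u$, where $|h|<K$ and $1\le u\le\lambda$ are integers, and $t_i=0$ for other $i$. These weights lie in $[0,1]$, are supported in $[1,2\Lambda]$, and sum to $\Lambda$. The identity $\Delta_\Lambda b(i)=\sum_{|h|<K}(K-|h|)\Delta_\lambda b(i+h\lambda)$ yields

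$$\frac1\Lambda\sum_it_i\Delta_\lambda b(i)=\frac1{K\Lambda}\sum_{u=1}^\lambda\Delta_\Lambda b(\Lambda+u)\le\frac{c(\Lambda)}{K^2}.\tag{12}$$

Fix $0\le i_0\le2\lambda$. For $m+2\Lambda\le k\le n-2\lambda$, set

$$W_k=\sum_it_i\,(\nu_{k-i_0}-\nu_{k-i}).$$

Each subtracted response has weight $1/k$ in $\bar\nu_k$, and $t_i\le1$. Hence $\bar\nu_k+W_k/k\in\Gamma$. Apply Lemma 6, writing $D_k$ for its $D$, then sum over these $k$ and divide by $m^2\Lambda$. All indices involved lie in $I$. There are three contributions.

*The left side.* For $v\in\{-\lambda,0,\lambda\}$ and $0\le i\le2\Lambda$, the sum $m^{-2}\sum_kB(k+v,k-i)$ equals $b(i+v)$ with at most $4\Lambda$ terms omitted. The omitted terms have distinct second indices, and $|i+v|\le3\Lambda$. By (8), they total at most $C(\ell+K^3\psi(\tau))$. Up to an error of this order, the left side therefore equals

$$\Delta_\lambda b(i_0)-\frac1\Lambda\sum_it_i\Delta_\lambda b(i).$$

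*The terms in $M$.* By (10), they contribute at most $\frac2K\big[\bar b(\lambda)+C(\ell+\psi(\tau))\big]$.

*The quadratic term.* Both $W_k$ and $D_k$ are sums, with total weight at most $\Lambda$, of differences of responses at lags at most $2\Lambda$. By Cauchy–Schwarz and (9),

$$\frac1{m^2\Lambda}\sum_k\big(\|W_k\|^2+\|D_k\|^2\big)\le CK\tau\min\{\varepsilon,\ell+\bar b(2\Lambda)\}^{2/q}.$$

Combining these with (12) and maximizing over $i_0$ proves (11).

**Step 4: solving the recursion.** Define

$$\omega(\tau)=\begin{cases}\ell+\tau^{1+\alpha}&\text{if }\beta<1/3,\\ \ell+\varepsilon^{2s}\tau^2&\text{if }\beta>1/3.\end{cases}$$

The function $\omega$ is increasing, and $\omega(K\tau)\le K^2\omega(\tau)$ for $K\ge1$. Let $Q\ge1$ be the least number such that $b(i)\le Q\,\omega(i/m)$ for all $i\ge1$. It is finite, since $b(i)=0$ for $i\ge m$. We show that $Q\le C$.

Put

$$F(\tau)=\frac{\psi(\tau)+\tau\min\{\varepsilon,\omega(\tau)\}^{2/q}}{\omega(\tau)}.$$

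Since $1+4/q\le3$, inequality (11) implies

$$c(\lambda)\le\mathbf 1_{K\tau\le1/10}\frac{c(K\lambda)}{K^2}+C\ell+\Big(\frac{2Q}K+CK^3Q^{2/q}F(\tau)\Big)\omega(\tau).$$

Start from any $\tau_0=\lambda/m\le1$ and iterate along $\tau_{j+1}=K_j\tau_j$, with integers $K_j\ge2$ to be chosen. Stop at the first $j$ with $K_j\tau_j>1/10$. Let

$$\pi_j=\frac{\tau_0^2\,\omega(\tau_j)}{\tau_j^2\,\omega(\tau_0)}\le1.$$

Using (7), we obtain

$$\frac{b(\lambda)}{\omega(\tau_0)}\le C+2Q\sum_j\frac{\pi_j}{K_j}+CQ^{2/q}\sum_j\pi_jK_j^3F(\tau_j).$$

It suffices to choose the $K_j$ so that

$$\sum_j\frac{\pi_j}{K_j}\le\frac14,\qquad\sum_j\pi_jK_j^3F(\tau_j)\le C.\tag{13}$$

Indeed, we then have $Q\le Q/2+CQ^{2/q}$, and $q>2$ gives $Q\le C$.

*Case $\beta<1/3$.* Here $1+\alpha=q/(q-2)<2$. For $\tau\le1$ we have $\psi\le\omega$ and $\tau\omega^{2/q-1}\le1$, so $F\le2$. Take all $K_j$ equal to a constant $K\ge8$ with $K^{\alpha-1}\le1/2$. Then $\pi_j\le2^{-j}$, and (13) holds.

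*Case $\beta>1/3$.* Let $\tau_*=\varepsilon^{1-2/q}\in[\varepsilon,1]$ and $g(\tau)=\min\{\tau/\tau_*,\tau_*/\tau\}$. Then $\omega(\tau)\ge\varepsilon(\tau/\tau_*)^2$. Bound the minimum by $\omega$ when $\tau\le\tau_*$ and by $\varepsilon$ otherwise. This gives

$$\frac{\tau\min\{\varepsilon,\omega\}^{2/q}}\omega\le\begin{cases}(\tau/\tau_*)^{2s}&\text{if }\tau\le\tau_*,\\ \tau_*/\tau&\text{if }\tau\ge\tau_*.\end{cases}$$

Moreover $\beta-2s=(1-\beta)^2/(1+\beta)>0$, and for $\tau\le1$,

$$\psi/\omega\le\min\{\tau,\varepsilon\}^{\beta-2s}\le g^{\beta-2s}.$$

Thus $F\le2g^{4\eta}$, where $4\eta=\min\{2s,\beta-2s\}$.

Since $\tau_{j+1}\ge2\tau_j$, we have $\sum_jg(\tau_j)^\eta\le C_\eta:=2/(1-2^{-\eta})$. Take $K_j=\lceil4C_\eta\,g(\tau_j)^{-\eta}\rceil$. Then $\sum_j1/K_j\le1/4$ and $K_j^3F(\tau_j)\le Cg(\tau_j)^\eta$, so (13) holds.

**Step 5: choice of the scale.** We now know that $\bar b(\lambda)\le C\omega(\tau)$ and $\psi\le\omega$ on $(0,1]$. Hence (10) gives

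$$E_n-E_m\le Cm\,\omega(\tau)/\tau$$

for every multiple $\tau$ of $1/m$ in $[1/m,1/10]$. For any $\tau^\circ\in[0,1]$, one such $\tau$ is within a constant factor of $\max\{1/m,\tau^\circ\}$.

If $\beta<1/3$, take $\tau^\circ=\ell^{1/(1+\alpha)}$ and note that $\alpha/(1+\alpha)=\theta$. If $\beta>1/3$, take $\tau^\circ=\sqrt\ell\,\varepsilon^{-s}\le1$. This proves both estimates. ∎

#### B.4 Summing the windows

Fix $N$ and write $R=R_N$. Starting from any $n\le N$, apply $n\mapsto\lceil n/2\rceil$ until the index falls below $20$, where $E_n\le20$. Each resulting window meets at most two dyadic blocks, of size comparable to $m$. Each block meets a bounded number of windows. Therefore

$$\sum_{\text{windows}}(m\ell^\theta)^t\le C\sum_j(2^j\tilde\ell_j^{\,\theta})^t\le CR^t\qquad\text{for }1/2\le t\le1.\tag{14}$$

If $\beta<1/3$, Proposition 7 and (14) with $t=1$ give $E_N\le C(N^{1-\alpha}+R)$, as required.

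If $1/3<\beta<1$, let $E^*=\max\{1,R,E_1,\dots,E_N\}$. Since $\tilde\ell_j\le1$, we have $\sum_{i<N}\ell_i\le R$. Every window therefore admits $\varepsilon=\min\{1,E^*/m\}$. Using $\theta(1-s)=1/2$, Proposition 7 gives

$$E_n-E_m\le C(E^*/m)^{2s}+C(E^*)^s(m\ell^\theta)^{1-s}.$$

Sum over the windows, apply (14) with $t=1-s$, and maximize over $n\le N$:

$$E^*\le C\big(1+R+(E^*)^{2s}+(E^*)^sR^{1-s}\big).$$

Since $2s<1$, Young's inequality yields $E^*\le C(1+R)$. This completes the proof of Theorem 2. ∎

### C. Construction of the examples

We prove Theorem 4. Take $d=1$, $T=2$, $\gamma=1$, $\mathcal A=[-2,2]$ and $\tilde r=-a^2/2$. For $\gamma<1$, divide the function $\bar r$ below by $\gamma$. The action $a_1=0$ is always optimal, and we always use it. An agent then chooses $x_1$ to maximize $-(x_1-x_0)^2/2+\bar r(x_1,\mu_1)$.

#### C.1 Embedding a matrix game

Let $P$ be an integer $S\times S$ matrix. Constants may now depend on $P$.

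**Sites.** Choose distinct points $z_1,\dots,z_S\in[-1,1]$ and $h\in(0,1/4]$ such that the intervals $[z_i-2h,z_i+2h]$ are disjoint. Call $[z_i-h,z_i+h]$ *site* $i$. Let $\varphi_i$ be a smooth function with values in $[0,1]$, equal to $1$ on site $i$ and supported in the larger interval.

Let $g$ be smooth, equal to $(y-z_i)^2/2$ on site $i$, at least $h^2/2$ off the sites, and equal to $y^2/2$ for $|y|\ge2$. Put $f(y)=y^2/2-g(y)$. Then $f\le2$, and $f$ vanishes outside $[-2,2]$.

**Levels.** For each integer $l\ge l_0$, with $l_0$ large, define $\sigma,N,\rho,w$ by

$$\sigma=2^{-l},\qquad N=2^{l^2},\qquad w=\sigma\rho^\beta=3N\rho.$$

As $l\to\infty$,

$$\sigma=\rho^{o(1)},\qquad w=\rho^{\beta+o(1)},\qquad N=\rho^{\beta-1+o(1)}.\tag{15}$$

Level $l$ has a *row station* centred at $100\sigma$ and a *column station* centred at $150\sigma$. A station with centre $x^\circ$ is the interval $|y|\le2$ in the local coordinate $y=(x-x^\circ)/\sigma$.

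**Rewards.** For a distribution $m$, let $u,u'\in\mathbb R^S$ be the integrals of the $\varphi_i$ against $m$ at the row and column stations of a level. Set

$$\bar r(x,m)=\sigma^2\Big[f(y)+\sum_iv_i\varphi_i(y)\Big],$$

where $v=Pu'$ at the row station and $v=-P^\top u$ at the column station. Set $\bar r=0$ outside the stations.

The stations are disjoint, and the factor $\sigma^2$ compensates for two derivatives. Hence items 1–3 of Assumption 1 hold. Item 4 holds with equality, because the row and column contributions cancel.

**Initial distribution.** At each station, place mass $w$ uniformly on the local positions $\xi\in[-\rho,\rho]$. Spread the remaining mass uniformly on $[-4,-3]$, from which no station is reachable in one step. The density is in $L^p$, since $w^p(\sigma\rho)^{1-p}=\sigma$ is summable over the levels.

**Best responses.** In all our runs, an agent starting at a station stays in it, so $|v|_\infty\le Cw$. Consider an agent starting at local position $\xi$. Within its station it earns

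$$\sigma^2\Big[\xi y-\xi^2/2-g(y)+\sum_iv_i\varphi_i(y)\Big].$$

Its options are as follows.

- On site $i$, the maximum is $\sigma^2(\xi z_i+v_i)$, attained at $y=z_i+\xi$. We call this move *playing* $i$.
- Elsewhere in its station, it earns at most $\sigma^2(-h^2/2+2\rho+Cw)$.
- Outside its station, it earns at most $-(x_1-x_0)^2/4\le-\sigma^2/4$. Indeed, two stations are separated by at least $20$ times the larger of their scales, and a station of scale $\sigma'$ pays at most $3\sigma'^2$.

For large $l_0$, best responses therefore play an $i$ maximizing $\xi z_i+v_i$. The levels evolve independently, and their regrets add up.

#### C.2 The case $\beta\ge1/3$

For (a), let the agents in $[-4,-3]$ take $a_0=1$ in round $0$, let all others play site $1$, and use exact responses afterwards. The first group contributes a positive constant times $1/n$ to $e_n$.

For (b), take $z_\pm=\pm1$ and $P=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Fix a level, and use exact responses everywhere else. Put $\kappa=w/\rho\ge1$.

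At a station with bonuses $v_\pm=\pm y$, consider the policy that plays $+$ exactly when $\xi+\Theta\ge0$. If $|y|,|\Theta|\le\rho$, direct integration shows that it produces $u_+-u_-=\kappa\Theta$ and has regret $\sigma^2\kappa(\Theta-y)^2/2$.

Encode row and column quantities as the real and imaginary parts of complex numbers. A belief with signed masses $U$ then produces the bonus $y=-\mathrm iU$. Define

$$U_n=\frac\rho2\exp\Big(-\mathrm i\kappa\sum_{j=2}^n\frac1j\Big),\qquad\Theta_0=\frac{U_1}\kappa,\qquad\Theta_n=\frac{(n+1)U_{n+1}-nU_n}\kappa\quad(n\ge1).$$

We have $|\Theta_n|\le(1+\kappa)\rho/(2\kappa)\le\rho$. The run with thresholds $\Theta_n$ has beliefs $U_n$. Since $\Theta_n/U_n\to1/\kappa-\mathrm i$,

$$\ell_n=\frac{\sigma^2\kappa}2|\Theta_n+\mathrm iU_n|^2\longrightarrow\frac{\sigma^2\rho^2}{8\kappa}.$$

By convexity,

$$e_n=\frac{\sigma^2\kappa}{2n}\sum_{j=0}^{n-1}|\Theta_j+\mathrm iU_n|^2\ge\frac{\sigma^2\kappa}2\Big|\frac{U_n}\kappa+\mathrm iU_n\Big|^2\ge\frac{\sigma^2\kappa\rho^2}8.$$

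Take $\delta=\sigma^2\rho^2/(4\kappa)=\rho^{3-\beta+o(1)}$. For all large $n$, we have $\bar\ell_n\le\delta$ and $e_n\ge\rho^{1+\beta+o(1)}=\delta^{\theta+o(1)}$. Letting the level tend to infinity proves (b).

#### C.3 The case $\beta<1/3$

We use the following result.

> **Theorem** (Abernethy, Lazarsfeld and Wibisono 2026, Theorem 1.1). For each integer $k\ge2$, there are a rational square matrix $P$ and a first action with the following property. In simultaneous fictitious play for the zero-sum game $P$, started with both players using that action, best responses are unique at every time $t\ge1$. The empirical strategies $p_t,p_t'$ satisfy
> $$\mathrm{Gap}_t:=\max_i(Pp'_t)_i-\min_j(P^\top p_t)_j=\Theta(t^{-1/k}).$$

Take $k\ge2$ with $k>1/\eta$, and scale $P$ to have integer entries. Each best response then wins by at least $1$ in cumulative payoff.

**Proof of (a).** Let all stations play the prescribed first action, and use exact responses afterwards. Suppose that a level has followed the matrix game before round $t\le N$. Its best bonus then exceeds the others by at least $w/t\ge3\rho$, whereas $|\xi(z_i-z_j)|\le2\rho$. So it follows the matrix game in round $t$ too.

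By induction, and keeping only the regret of this level,

$$e_N\ge\sigma^2\big(w^2\,\mathrm{Gap}_N-Cw\rho\big)=\sigma^2w^2\Big(\mathrm{Gap}_N-\frac C{3N}\Big)=N^{-\alpha-1/k+o(1)},\tag{16}$$

where we used (15). This holds at every large level of the same run, which proves (a).

**Proof of (b).** Fix a level and an integer $H$. At this level, play each of the first $N$ action pairs of the matrix game $H$ times in a row. Use exact responses everywhere else.

For $tH\le j<(t+1)H$ with $1\le t<N$, the empirical strategies at round $j$ are within $2/(t+1)$ of $p_t,p'_t$ in $\ell^1$. Hence

$$\ell_j\le C\sigma^2\Big(\frac{w^2}{t+1}+w\rho\Big)\le\frac{C\sigma^2w^2}{t+1},$$

and the last bound also holds for $t=0$. At $n=HN$ we obtain

$$\bar\ell_n\le\delta:=C\sigma^2w^2\frac{\log N}N=\rho^{1+\beta+o(1)}.$$

At that round, the belief at this level is the same as in (16). Thus $e_n\ge\rho^{2\beta+1/k+o(1)}\ge\delta^{\theta+\eta}$ at large levels. Since $H$ is arbitrary, (b) follows. ∎

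**Strict monotonicity in (a).** Let $(\chi_j)$ be smooth functions, compactly supported in $\mathbb R\setminus\{0\}$, whose integrals separate probability measures. Add

$$-\sum_j\epsilon_j\,\chi_j(x)\int\chi_j\,dm,\qquad\epsilon_j>0,$$

to $\bar r$. The game becomes strictly monotone.

Each $\chi_j$ meets finitely many stations. We can therefore choose the $\epsilon_j$ so small that Assumption 1 persists and the added term is bounded in absolute value by $10^{-6}x^2$ everywhere and by $\sigma^2\rho/3$ on the stations of each level.

Leaving a station remains unprofitable, because such a move has $|x_1|\le152|x_1-x_0|$. Up to round $N$, the winning site had a margin of at least $\sigma^2\rho$, so exact responses select the same sites as before. The vectors $u,u'$ are unchanged, and (16) still holds with a larger $C$.
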